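# Networks of Contextual Decision Processes are PAC-Learnable despite Exponential Bellman Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for value-based exploration with rich observations scale with the Bellman rank or a related dimension. These dimensions can be exponential in the number of objects in the environment. We study networks of $n$ components, each with a few hidden states and an arbitrary observation distribution, that interact through the agent, the reward, and observed signals. We prove that one valid value function in a finite class suffices for PAC learning. The number of episodes is polynomial in $n$, the size of a single component, the horizon, the range and log-cardinality of the class, and the number of bits in an observation. We assume no model class, state decoder, completeness, or additive structure in the value function. The main tool is a theorem bounding any Bellman error tensor by a product of $n$ norms, each of which admits efficient estimation. We also show that learning can take exponentially many episodes once a component may read the hidden states of three others.

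## 1 Introduction

Can an agent that is given only a class of value functions explore a world made of many objects?

Jiang et al. (2017) showed that such a class supports efficient exploration in a contextual decision process (CDP) when its matrices of average Bellman errors have low rank. In their motivating example, a small world seen through images, the rank is at most the number of hidden states. A world of $n$ objects with $S$ states each has $S^n$ hidden states, and its Bellman rank can be exponential even when the objects evolve independently (Proposition 2). Sun et al. (2019) identified this obstacle in factored MDPs and overcame it with a class of models. With rich observations, such a class has to describe how the images are generated.

We show that value functions are enough.

**A structural assumption.** Each component of a *network* (Definition 1) follows the rich-observation model of Jiang et al. Components influence each other through observed public states, and the rest of their state is hidden. Policies, rewards and value functions may couple all components arbitrarily.

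| Components | Prior knowledge | Guarantee polynomial in $n$ |
|---|---|---|
| tabular (factored MDP) | the graph | known |
| block MDPs | the graph, $Q^\star\in\mathcal F$ | new |
| MDPs with low nonnegative rank | the graph, $Q^\star\in\mathcal F$ | new |
| POMDPs | the graph, a bounded valid $f\in\mathcal F$ | new |
| block MDPs that read each other's hidden states | the graph, $Q^\star\in\mathcal F$ | impossible (Theorem 3) |

**A new algorithm.** RELIVE (Recombination-Led Iterative Value-function Elimination) collects transitions from one component at a time. It tests a value function on combinations of transitions from different episodes, most of which never occurred together. The combinations have signed weights, so their errors could grow exponentially in $n$. Theorem 1 provides a check, computable from the data, that excludes this growth.

**A PAC guarantee.** RELIVE competes with the best valid function using
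$$\mathrm{poly}\big(n,S,J,K,H,B,\log N,\log|\mathcal O|,1/\epsilon,\log(1/\delta)\big)$$
episodes (Theorem 2). Here $S,J,K$ count the hidden states, inputs and actions of one component, and $\mathcal O$ is its observation space. The horizon is $H$, and $\mathcal F$ has $N$ functions bounded by $B$. The result is statistical: the algorithm is computationally inefficient, and the polynomial has high degree.

**Related work.** Bellman eluder dimension (Jin et al., 2021), bilinear classes (Du et al., 2021) and coverability (Xie et al., 2023) extend or complement Bellman rank. Liu et al. (2025) give recent model-free bounds in these terms. Defined from Bellman errors or state occupancies, these measures are all exponential in the example of Proposition 2.

Tabular factored MDPs are learnable (Kearns and Koller, 1999). Sun et al. (2019) prove an exponential lower bound there for algorithms that see a context only through the values assigned to it by $\mathcal F$. RELIVE is outside that class because it recombines the parts of a context.

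The closest positive result is due to Misra et al. (2021), who learn factored block MDPs under reachability and margin conditions. They also discover the graph, and they allow interactions among latent variables. Their function classes must be rich enough to recover those variables. Amortila et al. (2024) show that tractable latent dynamics often become intractable under arbitrary emissions.

Recombining independent mechanisms is the idea behind counterfactual data augmentation (Pitis et al., 2020). Our validity condition is the one-step link function condition of Uehara et al. (2022). Zhang and Jiang (2025) show that evaluating history-dependent policies can require queries outside the collected data.

## 2 Networks of Contextual Decision Processes

### 2.1 Model and Examples

**Definition 1 (Network).** At level $h\in[H+1]$, component $i\in[n]$ has a public state $z_h^i\in\mathcal Z$, a private state $s_h^i\in[S]$, and an observation $o_h^i\in\mathcal O$. All these sets are finite. The agent sees $x_h^i=(z_h^i,o_h^i)\in\mathcal X=\mathcal Z\times\mathcal O$ for every $i$. For $h\le H$ it then chooses $a_h\in\mathcal A\subseteq[K]^n$.

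A known map $c_i:\mathcal Z^n\to[J]$ gives the input of component $i$, and $c_i(z)$ determines $z^i$. The following draws are independent across components:
$$
(z_1^i,s_1^i)\sim\Gamma_{i,0},\qquad o_h^i\sim D_{i,h}(\cdot\mid z_h^i,s_h^i),
$$
$$
(z_{h+1}^i,s_{h+1}^i)\sim\Gamma_{i,h}(\cdot\mid s_h^i,o_h^i,c_i(z_h),a_h^i).
$$
The kernels $\Gamma$ and $D$ are unknown and arbitrary. Every local action of every component occurs in some element of $\mathcal A$.

Note that $|\mathcal Z|\le J$. Write $\tau_h=(x_1,a_1,\dots,x_{h-1},a_{h-1})$. The network is a CDP with contexts $(\tau_h,x_h)$. The reward $r_h\in[0,1]$ is any known function of $(\tau_{h+1},x_{h+1})$. Unknown local rewards with finitely many values can be included in the next state and observation.

**Example 1 (Factored MDPs).** Take $S=|\mathcal O|=1$, and let $c_i$ list $z^i$ and the states of $d$ parents. Then $J=|\mathcal Z|^{d+1}$.

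**Example 2 (Block components).** Suppose $x_h^i$ determines $s_h^i$ through an unknown map. With $J=1$, this is a weakly coupled MDP with rich observations. With $K=2$ and a budget constraint in $\mathcal A$, it is a restless bandit (Whittle, 1988) whose arms are seen through images.

**Example 3 (Low-rank components).** Suppose $\Gamma_{i,h}$ does not depend on $s_h^i$. Then $x_h$ is Markov, and each local transition kernel has a stochastic factorization through $|\mathcal Z|S$ values.

### 2.2 Value Functions and Validity

The learner is given a class $\mathcal F$ of $N$ pairs $f=(\pi_f,g)$. Each consists of a deterministic policy and functions $g_h(\tau,x)\in[-B,B]$, where $B\ge1$ and $g_{H+1}=0$. An action-value function supplies such a pair through its greedy action and its maximum.

For any sequence $\tau\in(\mathcal X^n\times\mathcal A)^{h-1}$ and any joint state $(z,s)$, define
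$$
\mathcal E_h(f;\tau,z,s)=\mathbb E\big[g_h(\tau,x)-r_h(\tau,x,a,x')-g_{h+1}((\tau,x,a),x')\big].
$$
Here the network starts from $(z,s)$ at level $h$, emits $x$, receives $a=\pi_f(\tau,x)$, and then emits $x'$.

**Definition 2 (Validity).** The pair $f$ is *$\theta$-valid* if $|\mathcal E_h(f;\tau,z,s)|\le\theta$ for all $h,\tau,z,s$. It is *valid* if this holds with $\theta=0$. Let $V^\star_{\mathcal F}$ be the largest expected return $V^{\pi_f}$ of a valid pair.

For reactive pairs, which ignore $\tau$ (as does the reward), validity is the Bellman equation at every hidden state. This is stronger than the condition of Jiang et al., which averages over roll-ins. In the Markov examples it follows from realizability.

**Proposition 1.** If every component is as in Example 1, 2 or 3, the optimal pair $(\pi^\star,V^\star)$ given by dynamic programming is valid, with $B\le H$.

With noisy sensors, a valid pair may require a large $B$, possibly exponential in $n$.

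## 3 Bellman Tensors and Bellman Norms

Small components do not imply small Bellman rank. The next example follows the idea of Sun et al. (2019).

**Proposition 2.** There is a network with $S=K=|\mathcal A|=2$, $J=1$ and $H=n+1$, and a class of size $2^n$ containing a valid optimal pair, whose Bellman rank is at least $2^n-1$.

We therefore keep the components as separate axes. Let $\mathcal Y=\mathcal X\times[K]\times\mathcal X$ be the set of local transitions. Given $y^i=(x^i,a^i,x'^i)$ for $i\in[n]$, assemble the joint transition $(x,a,x')$. The *Bellman tensor* is
$$
k_{f,h,\tau}(y^1,\dots,y^n)=\frac{\mathbf 1[a=\pi_f(\tau,x)]}{3B}\Big(g_h(\tau,x)-r_h(\tau,x,a,x')-g_{h+1}((\tau,x,a),x')\Big).
$$
We extend it multilinearly to vectors in $\mathbb R^{\mathcal Y}$, identifying $y$ with the unit vector $e_y$.

Let $\mathcal P$ be the set of vectors with $0\le p(x,a,x')\le d(x)q(x'\mid x,a)$ for some distribution $d$ and kernel $q$. This set contains every $e_y$, and its members have $\|p\|_1\le K$. The indicator selects one joint action for each $x$, so $|k_{f,h,\tau}|\le1$ on $\mathcal P^n$.

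For $v$ in the image of $c_i$, let $z(v)$ be the public state of component $i$ determined by $v$. The true local law is the following element of $\mathcal P$:
$$
P_{h,i,v,s}\big((z,o),a,(z',o')\big)=\mathbf 1[z=z(v)]\,D_{i,h}(o\mid z,s)\sum_{s'}\Gamma_{i,h}(z',s'\mid s,o,v,a)\,D_{i,h+1}(o'\mid z',s').
$$
Independence of the local draws gives
$$
k_{f,h,\tau}\big(P_{h,1,c_1(z),s^1},\dots,P_{h,n,c_n(z),s^n}\big)=\mathcal E_h(f;\tau,z,s)/(3B).\tag{1}
$$

The $\ell_1$ norm controls this tensor, but estimating a local law in $\ell_1$ takes a number of samples polynomial in $|\mathcal O|$. We construct weaker norms that still control it.

**Definition 3 (Bellman norms).** Let $k$ be multilinear with $|k|\le1$ on $\mathcal P^n$, and let $R\ge K$. For $i=1,\dots,n$ in turn, define
$$
\mathcal T_i=\big\{y\mapsto k(\mu_1,\dots,\mu_{i-1},e_y,p_{i+1},\dots,p_n):\ \mathsf N_j(\mu_j)\le1,\ p_j\in\mathcal P\big\},
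$$
$$
\mathsf N_i(\mu)=\max\Big\{\sup_{t\in\mathcal T_i}|\langle t,\mu\rangle|,\ \|\mu\|_1/R\Big\}.
$$

**Theorem 1 (Tensorization).** These norms have the following properties.

1. $\mathsf N_i(p)\le1$ for all $p\in\mathcal P$. In particular, every $t\in\mathcal T_i$ is bounded by one.
2. $|k(\mu_1,\dots,\mu_n)|\le\prod_i\mathsf N_i(\mu_i)$ for all signed vectors $\mu_i$.
3. For $\varrho\in(0,1]$, each $\mathcal T_i$ has a sup-norm $\varrho$-cover of log-cardinality $O\big(n^3R^2\varrho^{-2}\log^2(2|\mathcal Y|)\big)$.

We write $\mathsf N_i^{f,h,\tau}$ for the norms of $k_{f,h,\tau}$. They do not depend on the unknown dynamics. If all the vectors below have norm at most $1+2/n$, then changing one argument at a time and using $(1+2/n)^n<8$ gives
$$
|k(\mu_1,\dots,\mu_n)-k(\mu'_1,\dots,\mu'_n)|\le8\sum_i\mathsf N_i(\mu_i-\mu'_i).\tag{2}
$$

## 4 Algorithm and Main Results

### 4.1 Algorithm

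For $\epsilon,\delta\in(0,1)$ and a sufficiently large universal constant $C$, set
$$
L=nHJS,\quad \eta=\frac{\epsilon}{18BH},\quad \gamma=\frac{\eta}{50n},\quad A=\frac{nJS^2}{\eta\gamma},\quad \alpha=\frac{\gamma}{8SA},\quad R=\frac{2K}{\alpha},
$$
$$
\Xi=\log\frac{2LK|\mathcal O|}{\alpha},\quad T=\Big\lfloor L\log_2\frac1\alpha\Big\rfloor+1,\quad m=\Big\lceil\frac{CK^2}{\alpha^2}\Big(\frac{L^6K^4\Xi^2}{\alpha^4}+\log\frac N\delta\Big)\Big\rceil.
$$
Define the predicted value and the normalized on-policy error by
$$
V_f=\mathbb E[g_1(x_1)],\qquad \mathrm{err}_h(f)=\mathbb E_{\pi_f}[\mathcal E_h(f;\tau_h,z_h,s_h)]/(3B).
$$

A *filter* is a tuple $w=(w_1,\dots,w_n)$ in which $w_i(\tau_h,z_h)\in\Delta([S])$ is a guess at the private state of component $i$. Lemma 2 constructs a finite class $\mathcal W_{f,h}$ of filters from $f$, without using the unknown dynamics.

A *probe of type $(h,i,v)$* is a weighted empirical law of the transitions of component $i$ at level $h$ under input $v$. If the stored probes of this type are $\hat u_1,\hat u_2,\dots$, put
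$$
\mathcal U_{h,i,v}(\Lambda)=\Big\{\sum_l\lambda_l\hat u_l:\ \|\lambda\|_1\le\Lambda\Big\}.
$$
This set is $\{0\}$ when no such probe is stored.

A pair $f$ *passes* if, for all $h,\tau,z$,
$$
|k_{f,h,\tau}(\mu_1,\dots,\mu_n)|\le2n\gamma\tag{3}
$$
whenever $\mu_i\in\mathcal U_{h,i,c_i(z)}(2SA)$ and $\mathsf N_i^{f,h,\tau}(\mu_i)\le1+1/n$ for every $i$.

> **Algorithm 1 (RELIVE).** Estimate every $V_f$ from $m$ initial contexts. Start with no stored probes, and repeat at most $T$ times:
>
> 1. **Choose** the passing $f$ with the largest estimated $V_f$.
> 2. **Evaluate** $\pi_f$ for $m$ episodes and estimate every $\mathrm{err}_h(f)$ by its sample mean. If all estimates are at most $2\eta$, output $\pi_f$. Otherwise fix a level $h$ whose estimate exceeds $2\eta$.
> 3. **Collect**, for each $i$, $m$ episodes that follow $\pi_f$ before level $h$ and choose $a_h^i$ uniformly at random.
> 4. **Form** a candidate probe for every $w\in\mathcal W_{f,h}$ and every $i,v,s$:
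> $$\hat u=\frac Km\sum_{\text{episodes for }i}w_i(\tau_h,z_h)[s]\;\mathbf 1[c_i(z_h)=v]\;e_{(x_h^i,a_h^i,x_{h+1}^i)}.$$
> 5. **Store** one new candidate. A candidate is *new* if, for some $\tau$, its $\mathsf N_i^{f,h,\tau}$-distance from $\mathcal U_{h,i,v}(2S)$ exceeds $5S\alpha$.
>
> If a required choice is unavailable or the loop ends, output an arbitrary policy.

**Intuition.** The expectation of a probe is a combination of the $S$ true local laws of its type. By (1), a valid tensor vanishes on all products of such combinations. A few probes per component therefore test exponentially many joint states. The norm restriction in (3) removes the products on which sampling error could grow.

Making progress is harder. An invalid function can have error only on particular combinations of hidden states, and the learner has no decoder with which to isolate them. However, the private states are independent given the observed history. Lemma 2 shows that, for the quantities we need, a filter with a short description can replace this conditioning. One such filter must then yield a new probe.

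### 4.2 Sample Complexity

**Theorem 2.** Suppose $\mathcal F$ contains a valid pair. With probability at least $1-\delta$, RELIVE outputs $\hat\pi$ with $V^{\hat\pi}\ge V^\star_{\mathcal F}-\epsilon$. The number of episodes is at most
$$
m\big(1+(n+1)T\big)=\mathrm{poly}\big(n,S,J,K,H,B,\log|\mathcal O|,1/\epsilon\big)\cdot\log(2N/\delta).
$$

Three comparisons place this result.

1. Applied to the joint process, the bound of Jiang et al. has a factor of up to $(|\mathcal Z|S)^{2n}|\mathcal A|$. Theorem 2 removes the exponential dependence in both the states and the actions. It adds a dependence on $\log|\mathcal O|$.
2. A model class covering our assumptions has log-cardinality of order at least $|\mathcal O|$, which is exponential in the number of bits in an observation. Model-based bounds therefore do not imply the theorem.
3. By Proposition 1, $Q^\star\in\mathcal F$ suffices to find a globally near-optimal policy in Examples 2 and 3. The class need not identify the private states or the local dynamics.

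The requirement that interactions pass through public states cannot be dropped.

**Theorem 3.** Modify Definition 1 so that a transition may read the private states of three other components, on a known graph. For every $n\ge3$, there is a family of such networks with $2n+1$ block components, $H=1$, $K=2$, $S,|\mathcal Z|\le2n$ and $\log|\mathcal O|=O(n)$, such that:

- One class with $N=2^n$ and $B=1$ contains a valid optimal pair for every member.
- Any algorithm using fewer than $2^n/8$ episodes outputs a $1/2$-optimal policy with probability at most $1/3$ on some member.

## 5 Extension to Approximate Validity

Signed combinations can amplify a violation of validity. Using only probability mixtures avoids this, at a cost exponential in the size of one component. For fixed $S$, the cost remains polynomial in $n$.

**Theorem 4.** Given $\theta\ge0$, suppose $\mathcal F$ contains a $\theta$-valid pair. With probability at least $1-\delta$, a variant of RELIVE outputs $\hat\pi$ with
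$$
V^{\hat\pi}\ge\max_{f\ \theta\text{-valid}}V^{\pi_f}-\epsilon-2H\theta.
$$
Its sample complexity is polynomial in the parameters of Theorem 2 and in $(2nSHB/\epsilon)^S$.

The error term $2H\theta$ has no dependence on the Bellman rank.

## 6 Proofs of Main Results

We use the explore-or-terminate argument of Jiang et al. This section states the lemmas and assembles them. Appendix C proves Theorem 1 and Lemmas 2–6.

### 6.1 Key Lemmas for Theorem 2

The first lemma is their loss decomposition, which follows by telescoping.

**Lemma 1.** $V_f-V^{\pi_f}=3B\sum_{h=1}^H\mathrm{err}_h(f)$.

The next lemma takes the place of a decoder. Algorithm 1 uses it with $\Psi$ equal to the $S$ coordinate functions.

**Lemma 2 (Short filters).** Fix $f,h$, $\alpha\in(0,1)$, and a finite set $\Psi$ of functions $\Delta([S])\to[0,1]$. There is a class $\mathcal W_{f,h}$, independent of $\Gamma$ and $D$, with
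$$\log|\mathcal W_{f,h}|=O\big(L^6K^2(\Xi+\log|\Psi|)^2/\alpha^2\big)$$
and the following property. Let $\mathbb P$ be the law of $(\tau_h,z_h,s_h)$ under $\pi_f$ in any network. There exist $w\in\mathcal W_{f,h}$ and another law $\mathbb Q$ such that:

- (a) Under $\mathbb Q$, the private states are independent given $(\tau_h,z_h)$. Their conditional laws $b_i$ satisfy $\|b_i-w_i\|_1\le\alpha$.
- (b) The expectations of $\mathcal E_h(f;\tau_h,z_h,s_h)/(3B)$ under $\mathbb P$ and $\mathbb Q$ differ by at most $\alpha$.
- (c) The same holds for $\psi(w_i)\,\mathbf 1[c_i(z_h)=v,\ s_h^i=s]$, for all $i,v,s$ and $\psi\in\Psi$.

For a fixed type, write $P\beta=\sum_s\beta[s]P_{h,i,v,s}$. Theorem 1 gives
$$
\mathsf N_i(P\beta)\le\|\beta\|_1.\tag{4}
$$
The candidate indexed by $(w,i,v,s)$ has expectation $u=P\beta$, where
$$
\beta[s']=\mathbb E_{\mathbb P}\big[w_i[s]\,\mathbf 1[c_i(z_h)=v,\ s_h^i=s']\big],\qquad\|\beta\|_1\le1.\tag{5}
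$$

**Lemma 3 (Deviation bounds).** With probability at least $1-\delta$, the following hold throughout the algorithm:

- Every estimate of $V_f$ has error at most $\epsilon/4$.
- Every estimate in Step 2 has error at most $\eta$.
- Every candidate of type $(h,i,v)$ satisfies $\mathsf N_i^{f',h,\tau}(\hat u-u)\le\alpha$ for all $f'\in\mathcal F$ and all $\tau$.

The remaining lemmas hold on this event.

**Lemma 4 (Soundness).** Every valid pair always passes.

**Lemma 5 (Error produces a probe).** If the chosen pair has $\mathrm{err}_h(f)>\eta$ at the chosen level, then some candidate is new.

**Lemma 6 (Iteration complexity).** At most $S\log_2(1/\alpha)$ probes of each type are stored.

### 6.2 Proof of Theorem 2

Work on the event of Lemma 3. By Lemma 4, Step 1 always has a choice. An iteration that does not terminate has $\mathrm{err}_h(f)>\eta$, so it stores a probe by Lemma 5. There are at most $nHJ$ types. Lemma 6 therefore shows that the algorithm terminates in Step 2 within $T$ iterations.

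At termination, $\mathrm{err}_h(f)\le3\eta$ for every $h$. Let $f^\star$ attain $V^\star_{\mathcal F}$. It passes, and Lemma 1 gives $V_{f^\star}=V^\star_{\mathcal F}$. By Lemma 1 and the choice in Step 1,
$$
V^{\pi_f}\ge V_f-9BH\eta\ge V_{f^\star}-\epsilon/2-9BH\eta=V^\star_{\mathcal F}-\epsilon.
$$
Each iteration uses at most $(n+1)m$ episodes. ∎

## 7 Conclusions and Discussions

Composing small decision processes can make the Bellman rank exponential while leaving value-based exploration polynomial. This holds whenever the components interact through observed signals, and it can fail when they interact through hidden ones. Three questions remain.

1. Can approximate validity be handled with a polynomial dependence on $S$?
2. Can the public states be learned from a decoder class, leaving the private states unmodeled?
3. What are the optimal exponents, and can the dependence on $\log|\mathcal O|$ be removed?

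## Appendix

## A Lower Bounds

### A.1 Proof of Proposition 2

Each component holds one bit, shown by its observation. All components receive the same binary action. At level $j\le n$, component $j$ overwrites its bit with the action and the others keep theirs. At level $n+1$, component $i$ adds an unknown bit $b^\star_i$ modulo two. The only reward is at this last step, and it is one exactly when all resulting bits are zero.

For $b\in\{0,1\}^n$, let $f_b$ play $b$, and let its $g_j$ indicate that the first $j-1$ bits agree with $b$. Then $f_{b^\star}$ is valid and optimal. For $b,b'\ne b^\star$, the average Bellman error of $f_b$ at level $n+1$ under the roll-in $\pi_{f_{b'}}$ is $\mathbf 1[b=b']$. This is an identity submatrix of size $2^n-1$. ∎

### A.2 Proof of Theorem 3

We use a randomized encoding of equality, in the style of Feige et al. (1994) and Ishai and Kushilevitz (2000).

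Choose a prime $p\in(n,2n]$, and let $|\mathcal O|=p(p-1)4^n$. There are $n+1$ source components. Their initial private states are independent and uniform: $\rho\in\mathbb F_p\setminus\{0\}$ and $\xi_1,\dots,\xi_n\in\mathbb F_p$. For each source, partition $\mathcal O$ into equal blocks indexed by its possible states. The source emits a uniform element of the appropriate block.

The other $n$ components start in fixed states and move to the public states
$$
z_2^i=\rho\,\mathbf 1[a^i\ne b^\star_i]+\xi_i-\xi_{i-1},\qquad\xi_0:=\xi_n.
$$
All other states and observations are constant. The reward is $\mathbf 1[\sum_iz_2^i=0]$.

The sum equals $\rho$ times the Hamming distance from $a$ to $b^\star$, and that distance is less than $p$. Hence the reward is $\mathbf 1[a=b^\star]$ at every hidden state. The class that pairs each constant action $b\in\{0,1\}^n$ with $g_1=1$ contains a valid optimal pair.

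Draw $b^\star$ and the partitions uniformly. Append one episode that executes the output policy, giving at most $t=2^n/8$ episodes. For each source, the observations are i.i.d. uniform on $\mathcal O$. They collide with probability at most $t^2/(2|\mathcal O|)$. If they are distinct, their block labels are a sample without replacement. This is within total variation $t^2/(2|\mathcal O|)$ of a sample with replacement. At a total cost of $(n+1)t^2/|\mathcal O|\le1/64$, we may therefore take the source states to be i.i.d. across episodes and independent of all source observations.

In that experiment, $(\xi_i-\xi_{i-1})_i$ is uniform on the vectors with sum zero. For every $a\ne b^\star$, the vector $z_2$ is thus uniform on the vectors with nonzero sum. Until the learner plays $b^\star$, its interaction can be coupled with one that is independent of $b^\star$. It plays $b^\star$ with probability at most $t2^{-n}=1/8$.

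The expected value of the output policy is therefore at most $9/64$. By Markov's inequality, its value is at least $1/2$ with probability at most $9/32<1/3$. The same bound holds for some fixed member of the family. ∎

## B Models with Valid Value Functions

*Proof of Proposition 1.* In each example, the law of $x_{h+1}$ given $(z_h,s_h,x_h,a_h)$ depends only on $(x_h,a_h)$. Extend this kernel arbitrarily to observations that no state emits. Dynamic programming defines $\pi^\star$ and $V^\star\in[0,H]$ for all $(\tau,x)$, and their Bellman equation holds at every $(\tau,x)$. Averaging over the emissions from $(z,s)$ gives validity. ∎

## C Auxiliary Proofs of the Main Lemmas

### C.1 Proof of Theorem 1

We show by induction that
$$|k(\mu_1,\dots,\mu_i,p_{i+1},\dots,p_n)|\le1$$
whenever $\mathsf N_j(\mu_j)\le1$ and $p_j\in\mathcal P$. For $i=0$ this is the hypothesis. The claim for $i-1$, together with $\|p\|_1\le K\le R$, gives $\mathsf N_i(p)\le1$ for $p\in\mathcal P$. The claim for $i$ follows from the definition of $\mathsf N_i$. This proves parts 1 and 2.

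For part 3 we apply Maurey's sampling method (Pisier, 1981) to all arguments at once. Fix $t\in\mathcal T_i$. By part 1, it is obtained by placing in each position $j\ne i$ a vector $\mu_j$ with $\mathsf N_j(\mu_j)\le1$.

Since $\|\mu_j\|_1\le R$, there is a random vector $\xi_j\in\{\pm Re_y:y\in\mathcal Y\}$ with mean $\mu_j$. Draw $d$ copies $\xi_{j,l}$, independently over $j$ and $l$, and put
$$
\zeta_j=\frac1d\sum_{l=1}^d(\xi_{j,l}-\mu_j),\qquad q=\max\{2,\log|\mathcal Y|\},\qquad\rho=4R\sqrt{q/d}.
$$

*Claim.* Place $\zeta_j$ in the positions $j\in I$, and fixed vectors of Bellman norm at most one in the other positions. The resulting value of $k$ has $L^q$ norm at most $\rho^{|I|}$.

For $I=\emptyset$ this is part 2. Otherwise choose $j\in I$ and expand $\zeta_j$, writing the value as $\sum_lX_l$. Given the other random arguments, the $X_l$ are independent and centered. Apply symmetrization and Khintchine's inequality conditionally, and then Minkowski's inequality:
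$$
\Big\|\sum_lX_l\Big\|_q\le2\sqrt q\,\Big\|\Big(\sum_lX_l^2\Big)^{1/2}\Big\|_q\le2\sqrt q\,\Big(\sum_l\|X_l\|_q^2\Big)^{1/2}.
$$
We have $\mathsf N_j(\xi_{j,l}-\mu_j)\le2R$. Conditioning on $\xi_{j,l}$ and using induction gives $\|X_l\|_q\le(2R/d)\rho^{|I|-1}$. This proves the claim.

Let $\tilde t$ be obtained from $t$ by replacing every $\mu_j$ with $\mu_j+\zeta_j$. Take $d=\lceil q(24nR/\varrho)^2\rceil$, so that $n\rho\le\varrho/6$. Expanding over subsets $I$ gives, for every $y$,
$$
\|\tilde t(y)-t(y)\|_q\le(1+\rho)^n-1\le2n\rho.
$$
Hence $\mathbb E\|\tilde t-t\|_\infty\le|\mathcal Y|^{1/q}\,2n\rho\le\varrho$, and some realization is within $\varrho$ of $t$.

The function $\tilde t$ is determined by the sampled signed points. Over all $t$, it has at most $(2|\mathcal Y|)^{nd}$ possible values. These form the cover. ∎

### C.2 Proof of Lemma 2

We use the boosting method for regularity and leakage simulation (Trevisan et al., 2009; Jetchev and Pietrzak, 2014). The tests depend on the current predictor, as in multicalibration (Hébert-Johnson et al., 2018).

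**Drawing the randomness in advance.** Generate an episode from a table with the following independent entries.

- An *initial entry* for each $i$ contains a state drawn from $\Gamma_{i,0}$.
- A *step entry* for each $(i,j,z,s)$ with $j<h$ contains $o\sim D_{i,j}(\cdot\mid z,s)$ and a map $G:[J]\times[K]\to\mathcal Z\times[S]$. Given $o$, the values $G(v,a)\sim\Gamma_{i,j}(\cdot\mid s,o,v,a)$ are independent.
- A *final entry* for each $(i,v,s)$ contains a local context at level $h$ and one next local context for each action, drawn according to $P_{h,i,v,s}$.

At level $j<h$, each component reads the entry of its current state, shows $o$, and moves according to $G$. Running $\pi_f$ on the table produces the law $\mathbb P$. The final entries then produce a normalized Bellman residual, with conditional mean $\mathcal E_h/(3B)$.

Thus each quantity in (b) and (c) is the expectation of a function of the table with values in $[-1,1]$. We call these functions *tests*. They can be evaluated from $f$ and $w$ without knowing the dynamics.

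**The alternative law.** Index the initial and step entries by $\sigma$. There are at most $L$ of them. Let $M_\sigma$ be the true law of entry $\sigma$.

Define a reference law $\bar M_\sigma$ as follows. For an initial entry it is uniform. For a step entry it draws $o$ from $\frac1S\sum_{s'}D_{i,j}(\cdot\mid z,s')$ and draws $G$ independently and uniformly. Then
$$
\mathrm{KL}(M_\sigma\|\bar M_\sigma)\le(JK+1)\log(JS).
$$
Given functions $\Theta_\sigma$, let $Q_\sigma=\bar M_\sigma\exp(\Theta_\sigma-\ell_\sigma)$, where $\ell_\sigma$ is the log-normalizer. Define $\mathbb Q$ by drawing these entries independently from the laws $Q_\sigma$. The final entries keep their true laws.

Under $\mathbb Q$, the probability of a full path consistent with $\pi_f$ is a product over components. Given $(\tau_h,z_h)$, the private paths are therefore independent. The conditional probability of the private path $(s_1,\dots,s_h)$ of component $i$ is proportional to
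$$
e^{\Theta_{\sigma_0}(z_1^i,s_1)-\ell_{\sigma_0}}\prod_{j<h}\ \sum_{G:\,G(c_i(z_j),a_j^i)=(z_{j+1}^i,s_{j+1})}e^{\Theta_{\sigma_j}(o_j^i,G)-\ell_{\sigma_j}},\tag{6}
$$
where $\sigma_0$ is its initial entry and $\sigma_j=(i,j,z_j^i,s_j)$. The unknown reference laws cancel because they do not depend on the private state.

Let $b_i$ be the resulting marginal of $s_h$. Define $w_i$ by the same formula, with each $\ell_\sigma$ rounded to the nearest multiple of $\alpha/(4H)$. Formula (6) is positive, so $w_i$ is defined on every history. Rounding changes each path weight by a factor between $e^{-\alpha/4}$ and $e^{\alpha/4}$. Hence $\|w_i-b_i\|_1\le e^{\alpha/2}-1\le\alpha$. Property (a) holds for every choice of $\Theta$.

**Boosting.** Start with $\Theta=0$, and put $\rho=\alpha/L$. Suppose that some test for the current $w$ violates (b) or (c). Change the table law one entry at a time. One change moves the expectation of the test by more than $\rho$.

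By averaging, we can fix the values of all other entries while preserving this difference. After choosing a sign, we obtain a function $\chi$ of entry $\sigma$ with
$$
|\chi|\le1,\qquad\mathbb E_{M_\sigma}\chi-\mathbb E_{Q_\sigma}\chi>\rho.
$$
Replace $\Theta_\sigma$ by $\Theta_\sigma+\rho\chi$. By Hoeffding's lemma, $\mathrm{KL}(M_\sigma\|Q_\sigma)$ changes by
$$
-\rho\,\mathbb E_{M_\sigma}\chi+\log\mathbb E_{Q_\sigma}e^{\rho\chi}<-\rho^2/2.
$$
The sum of these divergences is nonnegative. The process therefore stops after at most $r_0=2L^3(JK+1)\log(JS)/\alpha^2$ updates. At that point (b) and (c) hold.

**Counting.** An update is specified by a test index, a sign, an entry index, a table, and the new rounded normalizer. The normalizer satisfies $|\ell_\sigma|\le r_0$. Given $f$ and the preceding updates, these data determine the new filter.

A table takes $O(LJK\Xi)$ bits, so an update takes $O(LJK(\Xi+\log|\Psi|))$ bits. Let $\mathcal W_{f,h}$ contain the filters described by all lists of at most $r_0$ updates. This class does not depend on the dynamics. Since $J\le L$, it has the stated size. ∎

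### C.3 Proof of Lemma 3

Condition on the history before an iteration's data are collected. By Theorem 1, each class $\mathcal T_i^{f',h,\tau}$ has a cover at scale $\alpha/(4K)$ of log-cardinality $O(n^3K^4\Xi^2/\alpha^4)$. We may take its elements to be bounded by two.

For a fixed candidate and cover element $t$, the quantity $\langle t,\hat u\rangle$ is an average of $m$ independent variables bounded by $2K$. By Hoeffding's inequality, it deviates from $\langle t,u\rangle$ by more than $\alpha/2$ with probability at most $2\exp(-m\alpha^2/(32K^2))$.

There are at most $nJS|\mathcal W_{f,h}|$ candidates, $N$ choices of $f'$, and $(|\mathcal X|K)^{nH}$ choices of $\tau$. Our choice of $m$ covers a union bound over these, the cover elements, and the $T$ iterations.

Since $\|\hat u-u\|_1\le2K$, passing from the cover to the full class costs at most $\alpha/2$. Also $\|\hat u-u\|_1/R\le\alpha$. This proves the claim for candidates. The other two claims follow from Hoeffding's inequality and $\alpha\le\eta\le\epsilon/(18B)$. ∎

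### C.4 Proof of Lemma 4

Fix a valid $f$ and vectors $\mu_i$ allowed in (3). Replace each stored probe in $\mu_i$ by its expectation, obtaining $\mu_i'$. Then
$$\mathsf N_i(\mu_i-\mu_i')\le2SA\alpha=\gamma/4.$$
Each $\mu_i'$ is a linear combination of the laws $P_{h,i,c_i(z),s}$. Validity, (1) and multilinearity give $k_{f,h,\tau}(\mu_1',\dots,\mu_n')=0$. By (2), $|k_{f,h,\tau}(\mu_1,\dots,\mu_n)|\le2n\gamma$. ∎

### C.5 Proof of Lemma 5

Suppose that no candidate is new. Take $w$, $\mathbb Q$ and $b_i$ from Lemma 2, and define
$$
C_{i,v}=\mathbb E_{\mathbb Q}\big[\mathbf 1[c_i(z_h)=v]\,b_ib_i^\top\big].
$$

**The stored probes approximate the columns.** By (5) and properties (a) and (c), the coefficient vector of candidate $(w,i,v,s)$ is within $2S\alpha$ of $C_{i,v}e_s$ in $\ell_1$. The candidate has estimation error at most $\alpha$, and it is not new. By (4), for every $\tau$ there is thus a vector $\mu_{i,v,s}^\tau\in\mathcal U_{h,i,v}(2S)$ with
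$$
\mathsf N_i^{f,h,\tau}\big(PC_{i,v}e_s-\mu_{i,v,s}^\tau\big)\le2S\alpha+\alpha+5S\alpha\le8S\alpha.\tag{7}
$$

**The columns approximate most beliefs.** Put $\kappa=\gamma/A$. For a history $(\tau,z)$, let $v_i=c_i(z)$ and $\lambda_i=(C_{i,v_i}+\kappa I)^{-1}b_i$. Then
$$
b_i=C_{i,v_i}\lambda_i+\kappa\lambda_i.\tag{8}
$$
Since $x/(x+\kappa)^2\le1/(4\kappa)$ for $x\ge0$,
$$
\mathbb E_{\mathbb Q}\sum_i\|\lambda_i\|_2^2=\sum_{i,v}\mathrm{tr}\big((C_{i,v}+\kappa I)^{-2}C_{i,v}\big)\le\frac{nJS}{4\kappa}.
$$
By Markov's inequality, with $\mathbb Q$-probability at least $1-\eta/4$, every $i$ satisfies
$$\|\lambda_i\|_1^2\le S\|\lambda_i\|_2^2\le\frac{nJS^2}{\kappa\eta}=A^2.$$

**The test bounds the error.** Fix such a history and put $\mu_i=\sum_s\lambda_i[s]\,\mu^\tau_{i,v_i,s}$. This vector lies in $\mathcal U_{h,i,v_i}(2SA)$. Equations (4), (7) and (8) give
$$
\mathsf N_i^{f,h,\tau}(Pb_i-\mu_i)\le8S\alpha A+\kappa A=2\gamma.
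$$
In particular, $\mu_i$ has norm at most $1+2\gamma\le1+1/n$. Since $f$ passes, (2) and (3) imply
$$|k_{f,h,\tau}(Pb_1,\dots,Pb_n)|\le2n\gamma+16n\gamma.$$
On the remaining histories, this quantity is at most one.

By conditional independence and (1), $k_{f,h,\tau}(Pb_1,\dots,Pb_n)$ is the $\mathbb Q$-conditional expectation of $\mathcal E_h/(3B)$ given $(\tau,z)$. Property (b) now gives
$$
\mathrm{err}_h(f)\le18n\gamma+\eta/4+\alpha<\eta.
$$
This contradicts the hypothesis. ∎

### C.6 Proof of Lemma 6

We use the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2008). Fix a type. Consider the vectors $\alpha e_1,\dots,\alpha e_S$ together with the coefficient vectors (5) of the stored probes. Let $\Phi$ be the largest absolute determinant formed by $S$ of them. Initially $\Phi=\alpha^S$, and Hadamard's inequality gives $\Phi\le1$ throughout.

Expand a candidate's vector $\beta$ in a basis attaining $\Phi$. If all coefficients have magnitude at most two, then $\beta=\sum_l\lambda_l\beta_l+\beta_0$. Here the sum is over stored probes, $\|\lambda\|_1\le2S$, and $\|\beta_0\|_1\le2S\alpha$. In every Bellman norm for this level and component, Lemma 3 and (4) give
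$$
\mathsf N_i\Big(\hat u-\sum_l\lambda_l\hat u_l\Big)\le\alpha+2S\alpha+2S\alpha\le5S\alpha.
$$
Such a candidate is not new.

A new candidate therefore has a coefficient of magnitude greater than two. Exchanging it into the basis more than doubles $\Phi$. This can happen at most $S\log_2(1/\alpha)$ times. ∎

## D Proof of the Extension

We prove Theorem 4. Keep $\eta$ and $\gamma$. Partition $\Delta([S])$ into at most $(S/\gamma+1)^S$ cells of $\ell_1$-diameter at most $\gamma$, and let $\Psi$ be their indicators. Set
$$
p=\frac{\eta}{4nJ|\Psi|},\qquad\alpha=\frac{\gamma p}{16S},\qquad T=nHJ|\Psi|+1.
$$
Recompute $R$, $\Xi$ and $m$, using $\Xi+\log|\Psi|$ in place of $\Xi$ in the formula for $m$.

**The algorithm.** Make four changes.

1. Weight candidates by $\psi(w_i)$ for $\psi\in\Psi$. Keep those with empirical mass $\hat q=\|\hat u\|_1/K\ge p/2$, and divide them by $\hat q$.
2. Call a normalized candidate new if, for some $\tau$, its distance from every stored probe of its type exceeds $2\gamma$.
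3. Let $f$ pass if $|k_{f,h,\tau}(\mu_1,\dots,\mu_n)|\le\theta/(3B)+2n\gamma$ for all $h,\tau,z$ and all stored probes $\mu_i$ of types $(h,i,c_i(z))$.
4. Use the threshold $2\eta+\theta/(3B)$ in Step 2.

The proof of Lemma 3 applies to these candidates. It also gives $|\hat q-q|\le\alpha$, where $q=\|\beta\|_1$. By (4), each retained candidate satisfies
$$
\mathsf N_i\big(\hat u/\hat q-P\beta/q\big)\le2\alpha/\hat q\le\gamma/4.\tag{9}
$$

**Soundness.** Each $\beta/q$ is a probability vector. By (1), (2) and (9), every $\theta$-valid pair passes.

**Iteration count.** By (4) and (9), a new candidate's vector $\beta/q$ is farther than $\gamma$ in $\ell_1$ from those of all stored probes of its type. These vectors lie in distinct cells, so each type has at most $|\Psi|$ probes.

**Progress.** Suppose no candidate is new, and apply Lemma 2. With $\mathbb Q$-probability at least $1-\eta/4$, every component's pair (input, cell of $w_i$) has $\mathbb Q$-mass at least $p$. Fix such a history and one component.

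Let $\beta$ be the coefficient vector of the candidate for this pair, and let $\beta^{\mathbb Q}$ be its analogue under $\mathbb Q$. Property (c) gives $\|\beta-\beta^{\mathbb Q}\|_1\le S\alpha$. Hence the candidate is retained, and the two normalized vectors differ by at most $2S\alpha/p=\gamma/8$.

The normalized $\beta^{\mathbb Q}$ is an average of beliefs whose filters lie in the same cell. By property (a), it is within $\gamma+2\alpha$ of the current $b_i$. Since the candidate is not new, some stored probe is within
$$
(\gamma+2\alpha)+\gamma/8+\gamma/4+2\gamma\le4\gamma
$$
of $Pb_i$ in the norm for this history. As in Appendix C.5,
$$
\mathrm{err}_h(f)\le\frac{\theta}{3B}+34n\gamma+\frac\eta4+\alpha<\frac{\theta}{3B}+\eta.
$$
Every nonterminal iteration therefore stores a probe, and the algorithm terminates within $T$ iterations.

**Value.** At termination, Lemma 1 gives $V^{\pi_f}\ge V_f-\epsilon/2-H\theta$. For any $\theta$-valid $f'$, Step 1 and Lemma 1 give
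$$V_f\ge V_{f'}-\epsilon/2\ge V^{\pi_{f'}}-H\theta-\epsilon/2.$$
Combining these proves the value guarantee. The episode count is again at most $m(1+(n+1)T)$. ∎

## References

- P. Amortila, D. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. *NeurIPS*, 2024.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. *STOC*, 1994.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- Y. Ishai, E. Kushilevitz. Randomizing polynomials: A new representation with applications to round-efficient secure computation. *FOCS*, 2000.
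- D. Jetchev, K. Pietrzak. How to fake auxiliary input. *TCC*, 2014.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017. arXiv:1610.09512.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- M. Kearns, D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.
- H. Liu, C.-Y. Wei, J. Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
- D. Misra, Q. Liu, C. Jin, J. Langford. Provable rich observation reinforcement learning with combinatorial latent states. *ICLR*, 2021.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- S. Pitis, E. Creager, A. Garg. Counterfactual data augmentation using locally factored dynamics. *NeurIPS*, 2020.
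- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- M. Uehara, A. Sekhari, J. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. *NeurIPS*, 2022.
- P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*, 2025.
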